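\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{On Finite Memory of Exact Estimators and Infinite-Horizon Opacity of Linear Systems with Full-Support Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the exact set-valued state estimator, which describes what an intruder knows about a system and in terms of which opacity is defined. On continuous state spaces its description can grow without bound, and it is usually replaced by an approximation. We show that random noise can stop this growth. We consider linear systems with known inputs whose disturbances and measurement errors are i.i.d., with a density of full support in given polytopes or ellipsoids. We prove that the estimator forgets its past \emph{exactly}, after a random time with a geometric tail, if and only if every nonzero mode is observable and controllable from the disturbance. No stability is required. For such systems with polytopic bounds, we obtain an estimator without approximation error whose expected size is bounded uniformly in time, by a constant that grows rapidly with the dimension. Exact forgetting also holds for smooth nonlinear systems on compact sets with small box-bounded noise, under observability and rank conditions. In both cases, the probability that a finite initial segment of the run stays opaque forever is approached exponentially fast by finite-horizon probabilities at the same precision. A three-dimensional example shows that the geometric tail is optimal and that the expected number of vertices of the estimate can nevertheless diverge.
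\end{abstract}

\section{Introduction}

A cyber-physical system leaks information through every signal that it emits. \emph{Opacity} requires this leakage to be harmless: an intruder who knows the model and records the outputs should never become certain that a secret state was visited \cite{lafortune}. Whether a run has this property is decided by an \emph{estimator}, which returns the set of all states compatible with the observations. For systems with physical outputs, approximate opacity also accounts for the finite precision of the intruder \cite{yzl}.

Liu, Yin, Dimarogonas and Zamani \cite{liu} proposed a quantitative version for stochastic control systems. They keep the reasoning of the intruder set-valued, let the run be random, and ask for the probability that it is opaque. For finite models they compute this probability on the estimator. For continuous models they pass to finite abstractions, which requires incremental stability and gives bounds that deteriorate with the horizon. They leave open the treatment of infinite horizons, the treatment of infinite-step opacity, where later outputs refine earlier estimates, and the connection with observability.

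The obstacle behind these questions is an old one. The exact estimator of a linear system with bounded noise goes back to Witsenhausen \cite{wits}. Every new measurement adds constraints, and in the worst case the size of the description tends to infinity. This is why set-membership estimation has relied on outer approximations since its beginnings \cite{schweppe,br}. The point of view of \cite{liu} suggests a different question: \emph{how much of the past does the exact estimator remember along a random run?}

\textbf{Our contribution.}
We answer this question for an observer who knows the inputs, assuming that the disturbances and measurement errors are i.i.d. with a density of full support in their bounding sets.

Our main result concerns linear systems whose noise bounds are polytopes or strictly convex sets. We prove that the estimate is \emph{equal} to the one computed from a recent window of data, whose length has a geometric tail, provided that every nonzero mode is observable and controllable from the disturbance. If this condition fails, then almost surely the prior is never forgotten (Theorem~\ref{thm:main}). The system may be unstable, and the noise may be arbitrarily large. Under this condition and for polytopic sets, we give an online estimator that is exact on every run and whose expected size is bounded uniformly in time (Theorem~\ref{thm:alg}). We extend exact forgetting to smooth nonlinear systems on compact sets with small box-bounded noise, under observability and rank conditions that allow chaotic dynamics (Theorem~\ref{thm:nl}).

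For these systems, the estimate of each past state also stops changing after a finite delay. Hence initial-state opacity, and infinite-step opacity of any finite initial segment of the run, can be verified against an intruder who observes forever. The error decreases exponentially with the horizon used, and the precision is not degraded (Theorem~\ref{thm:opa}). For the notion of \cite{liu} itself, where inputs are hidden and readings carry no random error, we prove a weaker result: for the same linear systems, with compact convex initial and input sets and a closed secret, finite-horizon tests give convergent lower bounds on the infinite-horizon probability of initial-state security (Proposition~\ref{prop:centered}).

All bounds are uniform in time, but they are not polynomial in the dimension.

\textbf{Related works.}
Probabilistic opacity of finite models was studied in \cite{saboori}, and its infinite-step version in \cite{ylwl}. For continuous stochastic systems, the abstractions of \cite{liu} and the recent barrier certificates of \cite{cui} give sufficient conditions over finite horizons.

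Exact polytopic estimators were developed in \cite{shamma,hill}, without a time-uniform bound on their size. Constrained zonotopes \cite{scott} represent the exact estimate as a projection whose size grows linearly in time, and this size is then reduced by outer approximation. We use the same kind of representation and show that it can be truncated without loss. The closest work on forgetting that we know of is \cite{cong}, which gives conditions under which the gap between filters with different priors stays bounded. Here the gap becomes zero.

The assumption that noise comes close to its bounds is standard in set-membership identification, where it makes the set of feasible parameters shrink to a point \cite{bai,xu}. A state estimate cannot converge in this way, because the disturbance keeps enlarging it. Our argument instead constructs a renovating event in the sense of Borovkov \cite{borovkov}, and its use for exact sampling is in the spirit of \cite{pw}. The example in Section~\ref{sec:case} adapts the large planar projections of Klee--Minty cubes found in \cite{gartner}.

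\textbf{Organization.}
Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:est} defines estimators and opacity. Sections~\ref{sec:lin} and~\ref{sec:nl} establish finite memory for linear and nonlinear systems. Section~\ref{sec:opa} treats infinite-horizon opacity. Section~\ref{sec:case} gives a case study that marks the limits of the results, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.}
We write $[a;b]$ for an interval of integers, $\|\cdot\|$ for the infinity norm, and $\|\cdot\|_1$ for the $1$-norm. A \emph{body} is a compact convex set with nonempty interior. It is \emph{strictly convex} if its boundary contains no segment. All sets and maps in the model are Borel. Events defined by the existence of a trajectory are projections of Borel sets, so they are measurable in the completed probability space.

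\subsection{Stochastic Control Systems with Bounded Noise}
We consider systems of the form
\begin{equation}\label{eq:sys}
\Sigma:\quad x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=h(x_k)+v_k .
\end{equation}
Here $x_k\in X\subseteq\R^d$ is the state, $u_k\in U$ is the input, $w_k\in W\subset\R^m$ is the disturbance, and $v_k\in V\subset\R^q$ is the measurement error. The initial state lies in $X_0\subseteq X$, the secret states form a set $X_S\subseteq X$, and $\nu=(u_0,u_1,\dots)$ is a fixed input sequence. An intruder of precision $\varepsilon$ corresponds to $V=[-\varepsilon,\varepsilon]^q$.

\begin{assumption}\label{ass}
The sets $W$ and $V$ are bodies. The pairs $\varsigma_k=(w_k,v_k)$ are i.i.d., and their law has a density and has support $W\times V$.
\end{assumption}

This assumption is in force throughout. It says that the bounds are tight, although values near the bounds may be very unlikely. We write $\mathcal F_t=\sigma(\varsigma_0,\dots,\varsigma_{t-1})$.

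\section{Exact Estimators and Approximate Opacity}\label{sec:est}

The observer knows the model, the inputs and the readings $y_k$. It makes no use of the noise density.

\begin{definition}(\textbf{Exact estimates})
A path $(x'_s,\dots,x'_t)$ in $X$ is \emph{consistent on} $[s;t]$ if $x'_{k+1}\in f(x'_k,u_k,W)$ for $s\le k<t$ and $y_k-h(x'_k)\in V$ for $s\le k\le t$. For $s\le k\le t\le\infty$, let
\begin{align*}
Q_{k|t}&=\{x'_k: x'\text{ is consistent on }[0;t],\ x'_0\in X_0\},\\
Q_k^{s,t}&=\{x'_k: x'\text{ is consistent on }[s;t]\}.
\end{align*}
\end{definition}

Thus $Q_{k|k}$ is the current-state estimate and $Q_{0|t}$ is the initial-state estimate. The set $Q_k^{s,t}$ uses neither the prior $X_0$ nor any data before time $s$. It contains $Q_{k|t}$ and increases with $s$.

\begin{definition}(\textbf{Probability of opacity})\label{def:opa}
For $N\in\N$ and $N\le n\le\infty$, let
\[
\lambda_{N,n}(x_0,\nu)=\PP\big(Q_{k|n}\not\subseteq X_S\text{ for all }k\in[0;N]\big).
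\]
\end{definition}

The case $N=0$ is initial-state opacity over the horizon $n$. The case $n=\infty$ is infinite-step opacity of $x_0,\dots,x_N$: no amount of later data reveals that one of these states was secret. As in \cite{liu}, the opacity level of the system is the infimum over $x_0$ and $\nu$.

\begin{remark}
Let $V=[-\varepsilon,\varepsilon]^q$. The outputs of a consistent path are within $2\varepsilon$ of the true outputs. Hence $\lambda_{0,n}$ is a lower bound on the probability of initial-state security in \cite{liu} at precision $2\varepsilon$. The definition in \cite{liu} centers the tolerance at the true output, which corresponds to $v_k\equiv0$, and hides the inputs. We return to it in Section~\ref{sec:centered}.
\end{remark}

The following notion drives all of our results on finite memory.

\begin{definition}(\textbf{Cuts and regeneration})\label{def:cut}
A window $[s;t]$ is a \emph{cut} of the true run $x$ if, for every path $x'$ consistent on $[s;t]$, there are paths consistent on $[s;t]$ from $x_s$ to $x'_t$ and from $x'_s$ to $x_t$.

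The system is \emph{$(L,p)$-regenerative}, with $L\ge1$ and $p\in(0,1)$, if for all $x_0$, $\nu$ and $s$ there is an event $\mathcal C_s\in\mathcal F_{s+L}$ with $\PP(\mathcal C_s\mid\mathcal F_s)\ge p$ on which $[s;s+L]$ is a cut.
\end{definition}

\begin{lemma}\label{lem:cut}
\begin{enumerate}
\item If $[s;s']$ is a cut and $s'\le k\le t\le\infty$, then $Q_{k|t}=Q_k^{s,t}$.
\item If $[t';t]$ is a cut and $k\le t'$, then $Q_{k|n}=Q_{k|t}$ for all $t\le n\le\infty$.
\item If $\Sigma$ is $(L,p)$-regenerative, then the probability that none of $j$ consecutive windows of length $L$ is a cut is at most $(1-p)^j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), let $x'$ be consistent on $[s;t]$. Follow the true run up to time $s$, pass from $x_s$ to $x'_{s'}$ inside the cut, and then follow $x'$. This path is consistent, starts in $X_0$, and visits $x'_k$ at time $k$. For 2), follow a given consistent path up to time $t'$, pass to $x_t$, and then follow the true run. The reverse inclusions are immediate. Part 3) follows by successive conditioning.
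\end{IEEEproof}

\section{Finite Memory for Linear Systems}\label{sec:lin}

In this section $X=\R^d$ and
\begin{equation}\label{eq:lin}
x_{k+1}=Ax_k+Bu_k+Gw_k,\qquad y_k=Cx_k+v_k .
\end{equation}

\subsection{Characterization of Exact Forgetting}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:lin} under Assumption~\ref{ass}, where each of $W$ and $V$ is a polytope or is strictly convex. The following are equivalent.
\begin{enumerate}
\item[(a)] For every complex $\zeta\ne0$,
\begin{equation}\label{eq:pbh}
\operatorname{rank}\begin{bmatrix}A-\zeta I&G\end{bmatrix}
=\operatorname{rank}\begin{bmatrix}A-\zeta I\\ C\end{bmatrix}=d .
\end{equation}
\item[(b)] The system is $(4d,p)$-regenerative for some $p>0$.
\item[(c)] With positive probability, the current-state estimates for the priors $\{x_0\}$ and $\{x:\|x-x_0\|\le1\}$ coincide at some time.
\end{enumerate}
In that case, for all $X_0$, $x_0\in X_0$, $\nu$ and $k\ge4dj$,
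\begin{equation}\label{eq:forget}
\PP\big(Q_{k|k}=Q_k^{k-4dj,\,k}\big)\ge1-(1-p)^j .
\end{equation}
\end{theorem}

The proof is in the Appendix. Its idea is as follows. A window of data determines certain linear combinations of the noise values. If these combinations are close to an extreme point of their range, then every consistent path is close to the true run, up to transients that can be removed. If the noise is well inside its bounds just before and just after this period, then the remaining small deviation can be created from zero, or steered to zero, without violating any constraint. Together these events produce a cut, and they have positive probability.

\begin{remark}
The events $\mathcal C_s$ constructed in the proof depend only on the noise, and the inputs cancel from the argument. Hence \eqref{eq:forget} also holds when the inputs are generated by feedback, as long as their values are known to the observer.
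\end{remark}

\begin{remark}\label{rem:small}
If in addition $(A,C)$ is observable, the proof shows that $\liminf_k\operatorname{diam}Q_{k|k+d}=0$ almost surely. An intruder with arbitrarily poor precision therefore locates the state with arbitrarily high accuracy at infinitely many instants.
\end{remark}

\subsection{An Exact Estimator of Bounded Expected Size}

Let \eqref{eq:pbh} hold, and let $W$, $V$ and $X_0$ be polytopes. The consistency conditions are linear in the states and disturbances, so a list of recent data describes the estimate as the projection of a polyhedron. We store such a list, initially together with $X_0$, and do the following at each time $k$.
\begin{enumerate}
\item Append the new data to the list.
\item If $k\ge4d$, compute the vertices of $Q_k^{k-4d,k}$, and test whether each belongs to the set described by the list.
\item If all of them do, delete $X_0$ and all data before time $k-4d$.
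\end{enumerate}
The procedure uses neither the noise density nor the number $p$. Let $M_k$ be the age of the oldest reading kept after time $k$, and let $F_k$ be the number of vertices of $Q_{k|k}$.

\begin{theorem}\label{thm:alg}
Suppose that \eqref{eq:pbh} holds and that $W,V,X_0$ are polytopes. For every noise sequence in $W\times V$, the stored list describes exactly $Q_{k|k}$. Each step requires one vertex enumeration of fixed size and a bounded number of linear feasibility problems of size $O(M_{k-1}+1)$. Under Assumption~\ref{ass}, the following hold for all $k$.
\begin{enumerate}
\item $\PP(M_k>4dj)\le(1-p)^j$ for all $j\in\N$, and $\EE M_k\le4d/p$.
\item $\PP(F_k>t)\le c\,t^{-\kappa}$ for all $t\ge1$, where $c,\kappa>0$ do not depend on $k$.
\item If $d\le2$, then $\EE F_k$ is bounded independently of $k$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. All moments of $M_k$ are bounded in time, so any cost that is polynomial in the size of the list has bounded expectation. Section~\ref{sec:case} shows that part 3) fails for $d=3$.

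\section{Finite Memory for Nonlinear Systems}\label{sec:nl}

We now return to \eqref{eq:sys}. Let $f$ and $h$ be continuously differentiable on the ambient Euclidean spaces. Let $X$ and $U$ be compact, with $f(X\times U\times\{0\})$ contained in the interior of $X$, so that $X$ is invariant under small disturbances. Along a disturbance-free trajectory, write $A_k=\partial_xf(x_k,u_k,0)$, $G_k=\partial_wf(x_k,u_k,0)$ and $C_k=Dh(x_k)$.

\begin{theorem}\label{thm:nl}
In this setting, suppose that for some $r\ge1$ the following hold at zero disturbance, for all $x_0\in X$ and all inputs.
\begin{enumerate}
\item[(N1)] The map $x_0\mapsto(h(x_0),\dots,h(x_{r-1}))$ is injective on $X$ and has injective derivative.
\item[(N2)] The derivative of $x_r$ with respect to $(w_0,\dots,w_{r-1})$ is surjective.
\item[(N3)] $A_0$ is invertible, and no column of $C_1G_0$ or of $C_0A_0^{-1}G_0$ is zero.
\end{enumerate}
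Then there is $\sigma_0>0$ with the following property. If $W=[-\sigma,\sigma]^m$ and $V=[-\varepsilon,\varepsilon]^q$ with $0<\sigma,\varepsilon\le\sigma_0$, and Assumption~\ref{ass} holds, then $\Sigma$ is $(4r,p)$-regenerative for some $p>0$.
\end{theorem}

The proof is in the Appendix. Conditions (N1) and (N2) express observability and controllability. Condition (N3) excludes the transients that, in the linear case, are removed by superposition.

\begin{example}
Consider the H\'enon map on its trapping quadrilateral \cite{henon}, with one disturbance and one sensor:
\[
f(a,b,w)=(1-1.4a^2+b+w,\ 0.3a+w),\quad h(a,b)=a .
\]
Two consecutive outputs determine $(a,b)$ smoothly, which gives (N1). We have $\det A_0=-0.3$, $C_1G_0=1$ and $C_0A_0^{-1}G_0=1/0.3$, which gives (N3). The vector $G=(1,1)^\top$ is an eigenvector of $A_k$ only if $a_k=1/4$. Hence (N2) can fail for $r=4$ only if $a_1=a_2=a_3=1/4$, whereas $a_1=a_2=1/4$ gives $a_3=0.9875$. So for small full-support noise, the exact estimator of this system forgets its past in finite time.
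\end{example}

\section{Verification of Opacity over Infinite Horizons}\label{sec:opa}

\subsection{Intruders with Random Measurement Errors}

\begin{theorem}\label{thm:opa}
Let $\Sigma$ be $(L,p)$-regenerative, as in Theorem~\ref{thm:main} or Theorem~\ref{thm:nl}. For all $X_0$, $X_S$, $x_0\in X_0$, $\nu$ and $N\le n<\infty$,
\begin{equation}\label{eq:opa}
0\le\lambda_{N,n}(x_0,\nu)-\lambda_{N,\infty}(x_0,\nu)\le(1-p)^{\lfloor(n-N)/L\rfloor}.
\end{equation}
Suppose moreover that $\Sigma$ is linear, $W$ and $V$ are polytopes, and $X_0$ and $X_S$ are finite unions of polyhedra. Then a Bernoulli variable with mean exactly $\lambda_{N,\infty}(x_0,\nu)$ can be generated by simulating at most $N+L/p$ steps on average.
\end{theorem}
\begin{IEEEproof}
We always have $Q_{k|\infty}\subseteq Q_{k|n}$. If $[N;n]$ contains a cut, equality holds for all $k\le N$ by Lemma~\ref{lem:cut}. Part 3) of that lemma now gives \eqref{eq:opa}.

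For the second claim, test the windows $[N+iL;N+(i+1)L]$ in turn. The endpoint pairs of the consistent paths on a window form a polyhedron, and the simulator knows the true run. Being a cut is therefore a pair of inclusions between polyhedra of fixed size. Stop at the end $t$ of the first cut, so that $\EE t\le N+L/p$. Report whether $Q_{k|t}\not\subseteq X_S$ for all $k\le N$, which is decided by finitely many systems of linear inequalities. By Lemma~\ref{lem:cut}, this is the event defining $\lambda_{N,\infty}$.
\end{IEEEproof}

The bound \eqref{eq:opa} is uniform, so it also holds for the infima over $x_0$ and $\nu$. A finite-horizon guarantee $\lambda_{N,n}\ge\lambda$, however obtained, thus becomes an infinite-horizon guarantee at the same precision. The sampling procedure does not need $p$. By Hoeffding's inequality, $\lceil\ln(2/\beta)/(2\gamma^2)\rceil$ samples determine $\lambda_{N,\infty}(x_0,\nu)$ within $\gamma$ with confidence $1-\beta$.

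\subsection{Hidden Inputs and Error-Free Readings}\label{sec:centered}

We now take initial-state security as defined in \cite{liu}. For the linear system \eqref{eq:lin}, fix $x_0$ and $\nu$. For $\theta\ge0$ and $n\le\infty$, let $\bar\lambda_n(\theta)$ be the probability that there is a trajectory $x'$, with any inputs in $U$ and disturbances in $W$, such that
\[
x'_0\in X_0,\quad \operatorname{dist}(x'_0,X_S)>\theta,\quad \sup_{k\le n}\|Cx'_k-Cx_k\|\le\varepsilon .
\]
For closed $X_S$ and finite $n$, the number $\bar\lambda_n(0)$ is the probability studied in \cite{liu}. Our construction of cuts is not available here, but an exponentially small margin can take its place.

\begin{proposition}\label{prop:centered}
Suppose that \eqref{eq:pbh} holds, $X_0$ and $U$ are compact and convex, $X_S$ is closed, and $\varepsilon>0$. There are $c>0$ and $\rho\in(0,1)$, independent of $x_0$, $\nu$ and $X_S$, such that with $\theta_n=c\rho^n$,
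\[
\bar\lambda_n(\theta_n)-\theta_n\le\bar\lambda_\infty(0)\le\bar\lambda_n(0)\quad\text{for all }n .
\]
The left-hand side converges to $\bar\lambda_\infty(0)$ as $n\to\infty$.
\end{proposition}

The proof is in the Appendix.

\section{Case Study}\label{sec:case}

We examine a system on which the exact estimator behaves as badly as Theorem~\ref{thm:alg} permits. Superscripts denote coordinates. Let
\begin{equation}\label{eq:tent}
\begin{aligned}
x^1_{k+1}&=w_k, & y^1_k&=x^1_k+\tfrac14x^2_k+v^1_k,\\
x^2_{k+1}&=x^1_k, & y^2_k&=x^1_k-\tfrac14x^2_k+v^2_k,\\
x^3_{k+1}&=\tfrac1{10}x^3_k-x^2_k,\quad & y^3_k&=\tfrac1{10}x^3_k+v^3_k,
\end{aligned}
\end{equation}
with $W=[-1,1]$, $V=[-1,1]^3$ and $X_0=\{0\}$. This system is stable, controllable and observable. Define
\[
O=\big\{(w,v):|w|<\tfrac1{50},\ \|v-(-\tfrac12,\tfrac12,0)\|<\tfrac1{50}\big\}.
\]

\begin{proposition}\label{prop:tent}
For \eqref{eq:tent}, if $\varsigma_0,\dots,\varsigma_k\in O$, then $Q_{k|k}$ has at least $2^k$ vertices. Moreover, every polyhedron of which $Q_{k|k}$ is an affine image needs at least $k$ inequalities.
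\end{proposition}

The proof is in the Appendix. Let $\pi=\PP(\varsigma_0\in O)$, which can be any number in $(0,1)$ under Assumption~\ref{ass}. We draw three conclusions.

First, with probability at least $\pi^{k+1}$, every exact polyhedral description of $Q_{k|k}$ has size at least $k$. So the geometric tail in Theorem~\ref{thm:alg} cannot be replaced by a faster one, whichever polyhedral description is used.

Second, $\EE F_k\ge\pi(2\pi)^k$, which diverges if $\pi>1/2$. A three-dimensional polytope has at least half as many facets as vertices. Algorithms that list vertices or facets then have exponentially growing expected cost, while the estimator of Theorem~\ref{thm:alg} has bounded expected size on the same runs.

Third, full support cannot simply be dropped. For a density concentrated on $O$, the size of every exact polyhedral description tends to infinity almost surely.

\section{Conclusion and Discussions}\label{sec:con}

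For linear systems with known inputs and full-support noise in polytopes or strictly convex bodies, we showed that the exact estimator forgets its past in finite time precisely when all nonzero modes are observable and controllable from the disturbance. For polytopic sets, this yields an exact estimator of bounded expected size. It also reduces opacity of a finite initial segment against an everlasting intruder to a finite horizon, without abstraction or stability. Exact forgetting and this reduction extend to a class of nonlinear systems with small noise.

Several questions remain. Our cuts prescribe all noise coordinates in a window, so the value of $p$ given by the proof is in general at least exponentially small in $d(m+q)$. The online test may succeed much more often, and we do not know its true rate. We have not treated nonlinear systems with large noise, nor opacity of all states of an infinite run at once, for which Remark~\ref{rem:small} suggests that the frequency of disclosure is the more useful quantity. With hidden inputs, we proved only Proposition~\ref{prop:centered}.

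\appendix

{\bf Proof of Theorem~\ref{thm:main}.}
Let $\mathcal R$ be the reachable subspace of $(A,G)$ and $\mathcal N$ the unobservable subspace of $(A,C)$. By the Hautus test, (a) says that $A$ is nilpotent on $\R^d/\mathcal R$ and on $\mathcal N$, that is,
\begin{equation}\label{eq:nil}
A^d\R^d\subseteq\mathcal R,\qquad A^d\mathcal N=\{0\}.
\end{equation}
Lemma~\ref{lem:cut} shows that (b) implies both (c) and \eqref{eq:forget}.

\emph{(c) implies (a).} Let $P_k$ and $P'_k$ be the current-state estimates for the point prior and the ball prior. Suppose that the first condition in \eqref{eq:nil} fails. Then for every $k$ there is $e$ with $A^ke\notin\mathcal R$. Almost surely all $v_j$ are interior points of $V$. After scaling $e$ down, the path $x_j+A^je$, $j\le k$, is consistent and starts in the ball. Its endpoint lies in $P'_k$ but not in $x_k+\mathcal R$, which contains $P_k$.

Suppose that the second condition fails. Then for every $k$ there is $e\in\mathcal N$ with $\|e\|\le1$ and $A^ke\ne0$, and $P_k+A^ke\subseteq P'_k$. The nonempty compact set $P_k$ contains no nontrivial translate of itself. In both cases, almost surely $P_k\ne P'_k$ for all $k$.

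\emph{(a) implies (b).} Shift time so that the window is $[-d;3d]$. A \emph{variation} on $[s;t]$ consists of vectors $e_s,\dots,e_t$ and $\omega_s,\dots,\omega_{t-1}$ with $e_{k+1}=Ae_k+G\omega_k$. Its \emph{noise increment} is the sequence
\[
\delta_k=(\omega_k,-Ce_k),\qquad s\le k<t .
\]
It is \emph{feasible} if $\varsigma_k+\delta_k\in W\times V$ for these $k$. A path $x+e$ is consistent exactly when $e$ comes from a feasible variation and the output constraint at the final time holds. Feasible variations with matching endpoints can be concatenated.

\emph{Step 1: an extreme noise pattern.}
Let $\mathcal E$ be the linear space of variations on $[0;2d]$ with $e_0\in\mathcal R$, and let $\mathcal S$ be the space of their noise increments. Fix a linear map $\Gamma:\mathcal S\to\mathcal E$ such that $\Gamma\delta$ has increment $\delta$. Write
\[
Z=(W\times V)^{2d}=Z_1\times\dots\times Z_{4d},\qquad Z_i\in\{W,V\}.
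\]
Let $\Pi z=\sum_i\Pi_iz_i$ be a linear map with kernel $\mathcal S$. Choose $\bar z\in Z$ such that $b=\Pi\bar z$ is an extreme point of $\Pi Z$. Then
\begin{equation}\label{eq:unique}
z\in Z,\ \Pi z=b\ \Longrightarrow\ \Pi_iz_i=\Pi_i\bar z_i\text{ for all }i .
\end{equation}
Indeed, exchanging the $i$th components of $z$ and $\bar z$ shows that both points $b\pm\Pi_i(z_i-\bar z_i)$ lie in $\Pi Z$.

\emph{Step 2: nearby noise patterns.}
We claim that for every $\eta>0$ there is a neighborhood $O_\eta$ of $\bar z$ in $Z$ with the following property. If $z\in O_\eta$, $z'\in Z$ and $\Pi z'=\Pi z$, then there is $z''\in Z$ with
\begin{equation}\label{eq:near}
\|z''-z\|\le\eta,\qquad \Pi_iz''_i=\Pi_iz'_i\text{ for all }i .
\end{equation}
It suffices to consider sequences $z\to\bar z$ and $z'\in Z$ with $\Pi z'=\Pi z$, and to find points $z''_i\to\bar z_i$ in $Z_i$ with $\Pi_iz''_i=\Pi_iz'_i$. By compactness and \eqref{eq:unique}, $\Pi_iz'_i\to\Pi_i\bar z_i$.

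If $Z_i$ is a polytope, we use Hoffman's bound \cite{hoffman}: there is $H$ such that every $b'\in\Pi_iZ_i$ has a preimage in $Z_i$ within distance $H\|b'-\Pi_i\bar z_i\|$ of $\bar z_i$. If $\Pi_i=0$, we take $z''_i=\bar z_i$. In the remaining case, $Z_i$ is strictly convex and $\Pi_i\ne0$. The point $\Pi_i\bar z_i$ is extreme in $\Pi_iZ_i$, since otherwise $b$ would not be extreme. Its preimage in $Z_i$ is therefore a convex subset of the boundary, and so equals $\{\bar z_i\}$. Hence $z'_i\to\bar z_i$, and we take $z''_i=z'_i$. This proves the claim.

\emph{Step 3: removing the transients.}
Suppose that $z=(\varsigma_0,\dots,\varsigma_{2d-1})\in O_\eta$. Let $x+e$ be consistent on $[-d;3d]$, and regard $e$ as a feasible variation. By \eqref{eq:nil}, $e_0\in\mathcal R$. So the increment $\delta$ of $e$ on $[0;2d]$ lies in $\mathcal S$, and Step 2 applies to $z'=z+\delta$. Write
\[
\delta=\delta^\circ+\delta^-+\delta^+ ,
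\]
where $\delta^\circ=z''-z$, and $\delta^-$ and $\delta^+$ are the parts of $z'-z''$ on the steps $k<d$ and $k\ge d$, extended by zero. By \eqref{eq:near}, all three lie in $\ker\Pi=\mathcal S$.

Put $e^\circ=\Gamma\delta^\circ$, so that $\|e^\circ_k\|\le\|\Gamma\|\eta$. The variation $\Gamma\delta^+$ has zero increment on its first $d$ steps, so its initial vector lies in $\mathcal N$. Subtracting the free motion from that vector gives a variation $e^+$ with increment $\delta^+$ and $e^+_0=0$. The variation $e^-=e-e^\circ-e^+$ has increment $\delta^-$, which vanishes on the last $d$ steps. Hence $e^-_d\in\mathcal N$, and $e^-_{2d}=0$ by \eqref{eq:nil}.

The variations $e^\circ+e^+$ and $e^\circ+e^-$ are feasible, because at each step they use the noise value of $z'$ or of $z''$. The first leads from $e^\circ_0\in\mathcal R$ to $e_{2d}$. The second leads from $e_0$ to $e^\circ_{2d}$.

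\emph{Step 4: joining the true run.}
By \eqref{eq:nil}, there is $K$ such that in $d$ steps a variation can lead from $0$ to any $a\in\mathcal R$, and from any $a\in\R^d$ to $0$, with increment of norm at most $K\|a\|$. Choose an open ball $O_0$ and $r_0>0$ such that the closed $r_0$-neighborhood of $O_0$ lies in $W\times V$. Choose $\eta$ with $K\|\Gamma\|\eta\le r_0$. Let $\mathcal C$ be the event that $z\in O_\eta$ and that $\varsigma_k\in O_0$ for $k\in[-d;-1]\cup[2d;3d-1]$.

On $\mathcal C$, go from $0$ to $e^\circ_0$ during $[-d;0]$, follow $e^\circ+e^+$, and then follow $e$. This is a feasible variation from $0$ to $e_{3d}$. Similarly, follow $e$ during $[-d;0]$, then $e^\circ+e^-$, and then go from $e^\circ_{2d}$ to $0$. This is a feasible variation from $e_{-d}$ to $0$. In both cases the final output constraint holds. Thus the window is a cut. The event $\mathcal C$ depends only on $\varsigma_{-d},\dots,\varsigma_{3d-1}$ and has positive probability by Assumption~\ref{ass}. This proves (b).

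Finally, if $\mathcal N=\{0\}$, then $e^-_d=e^+_d=0$ in Step 3, and so $\|e_d\|\le\|\Gamma\|\eta$. For each $\eta$, the event $z\in O_\eta$ almost surely occurs in infinitely many windows. This proves Remark~\ref{rem:small}.
\hfill$\blacksquare$

{\bf Proof of Theorem~\ref{thm:alg}.}
By \eqref{eq:nil}, the kernel of the observability matrix $\mathcal O$ is contained in that of $A^d$, so
\begin{equation}\label{eq:recon}
A^d=R\,\mathcal O\quad\text{for some matrix }R .
\end{equation}
Hence a variation with bounded increment is bounded after $d$ steps. So $Q_k^{k-4d,k}$ is a polytope, and it has a description of fixed size. It contains the convex set $Q_{k|k}$, and the test in the procedure succeeds exactly when the two are equal. If $Q_{k|k}=Q_k^{s,k}$, then $Q_{t|t}=Q_t^{s,t}$ for all $t\ge k$, since both sides obey the same recursion. By induction, the stored description is exact. The statement about the work per step is immediate.

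By Lemma~\ref{lem:cut}, the test succeeds at the end of every cut of length $4d$. If $M_k>4dj$, then $k>4dj$ and none of the last $j$ consecutive windows is a cut. This gives the tail bound in 1), and summing over $j$ gives the mean.

The list describes a polyhedron with at most $c_1(M_k+1)$ inequalities. A polyhedron with $M$ inequalities has at most $2^M$ nonempty faces, and distinct vertices of an affine image have distinct faces as preimages; this count is also the basis of \cite{goemans}. Thus $F_k\le2^{c_1(M_k+1)}$, and 2) follows from 1).

For $d\le2$, a linear map does not increase the number of vertices, a Minkowski sum with $GW$ adds a bounded number, and a half-plane adds at most one. The number is bounded at time $0$ and whenever the test succeeds. Hence $F_k\le c_2(M_k+1)$, which gives 3).
\hfill$\blacksquare$

{\bf Proof of Theorem~\ref{thm:nl}.}
Shift time so that the window is $[-r;3r]$. Put
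\[
z=(w_0,\dots,w_{2r-1},v_0,\dots,v_{2r}),\quad \mathbf u=(u_0,\dots,u_{2r-1}).
\]
Let $\Psi(x,z,\mathbf u)$ be the readings $(y_0,\dots,y_{2r})$ produced from the state $x$ at time $0$. We decrease $\sigma_0$ finitely many times, starting from a value for which $X$ is invariant.

\emph{Step 1: the noise determines the state.}
For small $\sigma_0$, there is $c_0>0$ such that $\|\Psi(x,z,\mathbf u)-\Psi(x',z,\mathbf u)\|\ge c_0\|x-x'\|$ for all $x,x'\in X$, all $\mathbf u$, and $\|z\|\le\sigma_0$. Otherwise there would be a sequence with $z\to0$ along which the difference quotients tend to zero. A convergent subsequence would contradict the injectivity of the map in (N1) or of its derivative. Since $\Psi$ is Lipschitz in $z$ on compact sets, there is $K\ge1$ such that
\begin{equation}\label{eq:lip}
\Psi(x,z,\mathbf u)=\Psi(x',z',\mathbf u)\ \Rightarrow\ \|x'-x\|\le K\|z'-z\|
\end{equation}
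whenever $x,x'\in X$ and $\|z\|,\|z'\|\le\sigma_0$.

\emph{Step 2: a relation involving every noise coordinate.}
Fix $(\bar x,\bar{\mathbf u})\in X\times U^{2r}$. Let $J$ be the derivative of $\Psi$ in $(x,z)$ at $(\bar x,0,\bar{\mathbf u})$, and let $\mathcal S$ be the projection of $\ker J$ to the $z$-coordinates. We claim that $\mathcal S$ contains no coordinate vector. Suppose that it does, and let $e$ be a corresponding solution of the linearized system.

If the coordinate belongs to some $v_k$, then $e$ is a free motion whose output vanishes on $[0;r-1]$ or on $[r;2r-1]$. By (N1) and the invertibility of the $A_j$, we get $e=0$, which contradicts $C_ke_k\ne0$. If the coordinate belongs to some $w_k$, let $g$ be the corresponding column of $G_k$. All outputs of $e$ vanish. For $k\ge r$, (N1) gives $e_0=\dots=e_k=0$, so $C_{k+1}g=0$. For $k<r$, it gives $e_{k+1}=0$, so $C_kA_k^{-1}g=0$. Both contradict (N3).

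Thus $\mathcal S^\perp$ lies in no coordinate hyperplane, and it contains a vector $c$ with $|c_i|\ge1$ for all $i$. The functional $(0,c)$ vanishes on $\ker J$, so it is the gradient in $(x,z)$ of $\mu^\top\Psi$ at $(\bar x,0,\bar{\mathbf u})$ for some vector $\mu$. Choose $\varrho>0$ such that this gradient is within $1/(2K)$ of $(0,c)$ in the $1$-norm on the ball of radius $2\varrho$ about that point. Cover $X\times U^{2r}$ by finitely many of the balls of radius $\varrho$ about the points $(\bar x,\bar{\mathbf u})$, and require $2K\sigma_0\le\varrho$ for each of them.

\emph{Step 3: confining all consistent paths.}
Take the first ball that contains the true pair $(x_0,\mathbf u)$, together with its vector $c$. Let $z$ be the true noise, and let $x'$ be a consistent path with noise $z'$. Both produce the same readings. By \eqref{eq:lip} and the mean value theorem applied to $\mu^\top\Psi$,
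\[
|c^\top(z'-z)|\le\tfrac12\|z'-z\| .
\]
Let $\bar z$ be the vertex of the noise box that maximizes $c^\top z$, and suppose that $\|z-\bar z\|<\eta$. Every term of $c^\top(\bar z-z')$ is nonnegative, so
\[
\|z'-z\|-\eta\le c^\top(\bar z-z')\le\|c\|_1\eta+\tfrac12\|z'-z\| .
\]
Hence $\|z'-z\|\le2(1+\|c\|_1)\eta$. By \eqref{eq:lip} and the Lipschitz continuity of $f$, we obtain $\|x'_k-x_k\|\le K_1\eta$ on $[0;2r]$, with a uniform constant $K_1$.

\emph{Step 4: joining the true run.}
Suppose also that the other noise coordinates on the steps $[-r;3r-1]$ satisfy $\|w_k\|<\sigma/2$ and $\|v_k\|<\varepsilon/2$. By (N2) and compactness, for small $\sigma_0$ the $r$-step derivative with respect to the disturbances has uniformly bounded right inverses. The implicit function theorem therefore applies with uniform constants. For small $\eta$, it gives $r$-step trajectories from $x_{-r}$ to $x'_0$ and from $x'_{2r}$ to $x_{3r}$ whose disturbances and outputs differ from the true ones by at most $K_2\eta$. Fix such an $\eta$ with $K_2\eta\le\min\{\sigma,\varepsilon\}/2$. These trajectories then stay in $X$ and are consistent. Joining them to $x'$ shows that the window is a cut.

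We have required each of $4r$ noise values to lie in one of finitely many nonempty relatively open subsets of $W\times V$, chosen measurably from the earlier noise. If $p_0>0$ is the least probability of these sets, the conditional probability of all requirements is at least $p_0^{4r}$.
\hfill$\blacksquare$

{\bf Proof of Proposition~\ref{prop:centered}.}
The upper bound is immediate. For the lower bound, let $x'=x+e$ be a trajectory as in the definition of $\bar\lambda_n(\theta)$. Then $e_{k+1}=Ae_k+B\mu_k+G\omega_k$, where
\[
(\mu_k,\omega_k,Ce_k)\in D_k=(U-u_k)\times(W-w_k)\times[-\varepsilon,\varepsilon]^q .
\]
Each $D_k$ is convex and contains $0$. By \eqref{eq:recon}, $\|e_k\|$ is bounded for $d\le k\le n$ by a constant depending only on the system and $\varepsilon$.

Divide the steps from $d$ to $n-1$ into blocks of length $d$, ignoring a remainder. Call a block \emph{central} if all of its $w_k$ lie in a fixed closed ball in the interior of $W$. Blocks are central independently, with a common positive probability. Let $J$ be the number of central blocks. For $j\in[1;J]$, let $e^{(j)}$ follow $e$ until the $j$th central block, move to $0$ during that block with $\mu_k=0$, and stay at $0$ forever. By \eqref{eq:nil}, this can be done so that its triples in the block lie in $MD_k$, for a constant $M>1$.

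Put $\beta=1-1/M$, $a_j=\beta^{J-j}/M$ and $\tilde e=\sum_ja_je^{(j)}$. In the $j$th central block, the triples of $\tilde e$ lie in
\[
\Big(Ma_j+\sum_{i>j}a_i\Big)D_k=D_k .
\]
At all other steps they lie in $D_k$ because $\sum_ja_j=1-\beta^J\le1$. Thus $x+\tilde e$ is an infinite trajectory whose outputs stay within $\varepsilon$ of the true ones. It starts at $x_0+(1-\beta^J)e_0\in X_0$, which is not secret if $\beta^J\operatorname{diam}X_0\le\theta$.

By Hoeffding's inequality, $J$ is at least a fixed positive multiple of $n$, except with exponentially small probability. The lower bound follows for suitable $c$ and $\rho$. Finally, $\bar\lambda_n(\theta_n)\ge\bar\lambda_\infty(\theta_n)$, and the latter increases to $\bar\lambda_\infty(0)$. This gives convergence.
\hfill$\blacksquare$

{\bf Proof of Proposition~\ref{prop:tent}.}
Up to time $k$, the true readings are within $1/20$ of $(-\frac12,\frac12,0)$. Write a candidate path as $x'_j=(t_j,t_{j-1},c_j)$. Then $t_{-1}=t_0=c_0=0$, $|t_j|\le1$, and $c_{j+1}=c_j/10-t_{j-1}$. Since $|c_j|\le10/9$, the third sensor imposes no constraint. Since $|t_j\pm t_{j-1}/4|\le5/4$, only one side of each of the other two constraints can be violated. Consistency at time $j\ge1$ therefore reduces to $t_{j-1}\le g_j(t_j)$, where
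\[
g_j(t)=4\min\{1+y^1_j-t,\ 1-y^2_j+t\}.
\]
This function has slopes $\pm4$, and $g_j(0)>1$ while $g_j(\pm1)<-1$. So each $a\in[-1,1]$ has exactly two preimages, both in $(-1,1)$.

Let $I_j$ be the interval of values of $t_j$ over the consistent paths on $[0;j]$ that start at $0$. For $t\in I_j$, let $\phi_j(t)$ be the least value of $c_j/10-t_{j-1}$ among those with $t_j=t$. The graph of $\phi_j$ is the lower boundary of the image of $Q_{j|j}$ under $x\mapsto(x^1,x^3/10-x^2)$. We have $I_0=\{0\}$ and
\begin{align*}
I_j&=\{t:g_j(t)\ge\min I_{j-1}\},\\
\phi_j(t)&=\min\{\psi_j(a):a\in I_{j-1},\ a\le g_j(t)\},
\end{align*}
where $\psi_j(a)=\phi_{j-1}(a)/10-a$. If $\phi_{j-1}$ is $8$-Lipschitz, then the slopes of $\psi_j$ lie in $[-1.8,-0.2]$. Consequently
\[
\phi_j(t)=\psi_j\big(\min\{g_j(t),\max I_{j-1}\}\big),
\]
which is again $8$-Lipschitz. By induction, this formula holds for all $j\in[1;k]$.

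Call a point a \emph{corner} of $\phi_j$ if it is an endpoint of $I_j$ or the slope changes there. Both preimages of a corner of $\phi_{j-1}$ are corners of $\phi_j$. Indeed, the preimages of $\min I_{j-1}$ are the endpoints of $I_j$, an interior change of slope is inherited, and if $\max I_{j-1}>\min I_{j-1}$, the slope changes between a nonzero value and zero at the preimages of $\max I_{j-1}$. Since $\phi_0$ has one corner, $\phi_k$ has at least $2^k$.

Each corner gives a vertex of a linear image of $Q_{k|k}$, so $Q_{k|k}$ has at least $2^k$ vertices. By the face count in the proof of Theorem~\ref{thm:alg}, a polyhedron with $M$ inequalities can have $Q_{k|k}$ as an affine image only if $2^M\ge2^k$.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{lafortune} S.~Lafortune, F.~Lin, and C.~N. Hadjicostis, ``On the history of diagnosability and opacity in discrete event systems,'' \emph{Annu. Rev. Control}, vol.~45, 2018.

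\bibitem{yzl} X.~Yin, M.~Zamani, and S.~Liu, ``On approximate opacity of cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~4, 2021.

\bibitem{liu} S.~Liu, X.~Yin, D.~V. Dimarogonas, and M.~Zamani, ``On approximate opacity of stochastic control systems,'' arXiv:2401.01972, 2024.

\bibitem{wits} H.~S. Witsenhausen, ``Sets of possible states of linear systems given perturbed observations,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~5, 1968.

\bibitem{schweppe} F.~C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~1, 1968.

\bibitem{br} D.~P. Bertsekas and I.~B. Rhodes, ``Recursive state estimation for a set-membership description of uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~2, 1971.

\bibitem{saboori} A.~Saboori and C.~N. Hadjicostis, ``Current-state opacity formulations in probabilistic finite automata,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~1, 2014.

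\bibitem{ylwl} X.~Yin, Z.~Li, W.~Wang, and S.~Li, ``Infinite-step opacity and $K$-step opacity of stochastic discrete-event systems,'' \emph{Automatica}, vol.~99, 2019.

\bibitem{cui} B.~Cui, J.~Zhao, Y.~Chen, A.~Abate, M.~Kwiatkowska, and X.~Yin, ``Certificates synthesis for a class of observational properties in stochastic systems: A unified approach,'' arXiv:2604.04067, 2026.

\bibitem{shamma} J.~S. Shamma and K.-Y. Tu, ``Set-valued observers and optimal disturbance rejection,'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~2, 1999.

\bibitem{hill} R.~Hill, Y.~Luo, and U.~Schwerdtfeger, ``Exact recursive updating of uncertainty sets,'' arXiv:1612.04918, 2016.

\bibitem{scott} J.~K. Scott, D.~M. Raimondo, G.~R. Marseglia, and R.~D. Braatz, ``Constrained zonotopes: A new tool for set-based estimation and fault detection,'' \emph{Automatica}, vol.~69, 2016.

\bibitem{cong} Y.~Cong, X.~Wang, and X.~Zhou, ``Stability of linear set-membership filters with respect to initial conditions: An observation-information perspective,'' arXiv:2203.13966, 2022.

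\bibitem{bai} E.-W. Bai, H.~Cho, and R.~Tempo, ``Convergence properties of the membership set,'' \emph{Automatica}, vol.~34, no.~10, 1998.

\bibitem{xu} H.~Xu and Y.~Li, ``On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets,'' arXiv:2406.00574, 2024.

\bibitem{borovkov} A.~A. Borovkov, \emph{Ergodicity and Stability of Stochastic Processes}. Wiley, 1998.

\bibitem{pw} J.~G. Propp and D.~B. Wilson, ``Exact sampling with coupled Markov chains and applications to statistical mechanics,'' \emph{Random Structures Algorithms}, vol.~9, 1996.

\bibitem{gartner} B.~G\"artner, C.~Helbling, Y.~Ota, and T.~Takahashi, ``Large shadows from sparse inequalities,'' arXiv:1308.2495, 2013.

\bibitem{henon} M.~H\'enon, ``A two-dimensional mapping with a strange attractor,'' \emph{Comm. Math. Phys.}, vol.~50, 1976.

\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, 1952.

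\bibitem{goemans} M.~X. Goemans, ``Smallest compact formulation for the permutahedron,'' \emph{Math. Program.}, vol.~153, 2015.

\end{thebibliography}

\end{document}
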